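# How Fast Do FGSD Features Concentrate? A Sixth-Root Lower Bound for Graphs with Independent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The family of graph spectral distances (FGSD) of Verma and Zhang represents a graph by the histogram of its pairwise $f$-spectral distances. We study how well Lipschitz statistics of this histogram concentrate on an unweighted $N$-vertex graph with independent edges, uniformly over filters $f$ of total variation at most one. We construct an example in which the mean squared distance fluctuates by order $N^{-1/6}\log^{1/3}N$, although the mean distance fluctuates by only $O(N^{-1/2})$. The example uses unequal edge probabilities and a steep monotone filter that depends on $N$. When the edge variances sum to at most $N$, as they do in the example, we prove a matching upper bound, including the dependence on the confidence level. For arbitrary edge probabilities, we prove that the standard deviation is $O(N^{-1/9}\log^{2/3}N)$.

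## 1 Introduction

A graph feature is useful for learning only if two samples from the same source receive similar features. Verma and Zhang [1] address this in their Theorem 5. For independently sampled weights in $[\alpha,\beta]$ and a monotone filter $f$, they bound the deviation of one distance $S_f(x,y)$ from its mean, at confidence $1-\delta$, by
$$\tfrac{\Theta}{2}\sqrt{N(N-1)\log(1/\delta)}.$$
Here $\Theta$ is twice an upper bound for $f$ on the spectrum. Their argument needs no smoothness of $f$, no spectral gap and no common distribution of the weights. We ask how much concentration is possible at this level of generality.

A short example in Section 3 shows that a single distance need not concentrate at all. A classifier, however, sees the histogram of all $N^2$ distances, and one might expect this averaging to give the usual rate $N^{-1/2}$. It does not. Our contributions, for unweighted graphs and filters of total variation at most one, are as follows.

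- We construct a random graph with independent, non-identically distributed edges, and a monotone filter depending on $N$ and $\delta$. For small $\delta$, the second moment of its histogram deviates by order $\min\{1,(\log^2N\log(1/\delta)/N)^{1/6}\}$ with probability greater than $\delta$.
- We show that this is the worst possible behaviour of any Lipschitz statistic of the histogram, up to a constant factor, when the edge variances sum to at most $N$.
- We show that these statistics concentrate at a polynomial rate for all edge probabilities, dense models included.

The same results hold for complete graphs whose weights take two values $\alpha<\beta$.

## 2 Related Work

Earlier work falls into three groups. The first concerns concentration for random matrices. Traces of functions of bounded variation concentrate by interlacing and bounded differences [2, 3]. This controls the mean of the FGSD histogram, but not its higher moments, which depend on eigenvectors. Operator norm bounds for independent edges [4] control spectral projections when there is a gap. Local laws [5] give much finer information for Erdős–Rényi Laplacians of large degree. We know of no earlier rate for the FGSD histogram that is uniform over edge probabilities and monotone filters.

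The second group concerns the sensitivity of spectral projections. In Krein's example, analysed by Kostrykin and Makarov [6], a rank-one perturbation changes a spectral projection by an operator that is not trace class. Our example produces a related effect in a finite unweighted graph, and makes many copies of it respond together to independent noise.

The third group concerns integer matrices. We take the use of the discriminant to limit clusters of eigenvalues from Thom [7] and Abért, Thom and Virág [8]. Producing a small algebraic number and then raising it to a high power is Mignotte's idea [9], which Abrams, Landau, Pommersheim and Srivastava [10] implemented for nonsymmetric matrices.

We also use Odlyzko's subspace argument [11], two-site resolvent averaging in the manner of Aizenman and Molchanov [12], and a standard variance formula [13].

## 3 Concentration of FGSD Based Graph Features

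**Notations:** Let $G$ be a random simple graph on $N\ge3$ vertices, with Laplacian $L$. Each pair $e$ is an edge independently with probability $p_e\in[0,1]$. Put $v_e=p_e(1-p_e)$ and $v=\sum_e v_e$.

A *filter* is a function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$ and total variation at most $1$. The $f$-spectral distance is $S_f(x,y)=(e_x-e_y)^Tf(L)(e_x-e_y)$. A *score* is a statistic
$$X=\frac1{N^2}\sum_{x,y}\varphi\big(S_f(x,y)\big),\qquad \varphi\ \text{1-Lipschitz}.$$
Both $f$ and $\varphi$ may depend on $N$ and the $p_e$, but not on the sample. We write $\|\cdot\|_1$ for the trace norm, and $P_\theta(A)$ for the spectral projection of $A$ onto $(\theta,\infty)$. Logarithms are natural, and $c,C$ denote positive absolute constants. Finally,
$$\varepsilon(N,\delta)=\min\Big\{1,\Big(\frac{\log^2N\,\log(1/\delta)}{N}\Big)^{1/6}\Big\}.$$

**A Single Distance Does Not Concentrate:** Take all $p_e=1/N$ and $f=\mathbf 1_{(0,\infty)}$, so that $f(L)$ projects onto the range of $L$. Let $x\ne y$. If both vertices are isolated, which has probability tending to $e^{-2}$, then $S_f(x,y)=0$. Otherwise, projecting $e_x-e_y$ onto the incidence vector of an edge at $x$ or $y$ gives $S_f(x,y)\ge1/2$. So the trivial bound $|S_f|\le2$ has the right order, even for identically distributed edges. We therefore turn to scores.

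**Theorem 1 (Concentration of Scores)** *Let $0<\delta\le1/2$ and $u=\log(1/\delta)$. For every score, with probability at least $1-\delta$,*
$$|X-\mathbb EX|\le C\Big(\frac{(\sqrt{vu}+u)\log N}{N}\Big)^{1/3}.$$
*If $v\le N$, the deviation is at most $C\varepsilon(N,\delta)$ with the same probability.*

Our main result is that the last bound is attained.

**Theorem 2 (Sixth-Root Lower Bound)** *There are absolute constants $c,\delta_0,N_0>0$ such that the following holds for all $N\ge N_0$ and $0<\delta\le\delta_0$. There are probabilities $p_e\in\{0,\frac12,1\}$, with $v\le N$ and $G$ always connected, and a nondecreasing filter $f$, such that the score $X=\frac1{4N^2}\sum_{x,y}S_f(x,y)^2$ satisfies*
$$\mathbb P\big(|X-a|\ge c\,\varepsilon(N,\delta)\big)>\delta\qquad\text{for every }a\in\mathbb R.$$
*The filter can be chosen to be a step function, or to be real-analytic and strictly increasing.*

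Theorem 1 gives no decay when $v$ has order $N^2$. That range needs a different argument.

**Theorem 3 (Arbitrary Edge Probabilities)** *For all probabilities $p_e$ and every score,*
$$\sqrt{\operatorname{Var}X}\le CN^{-1/9}\log^{2/3}N.$$

For comparison, the mean distance equals $\frac2N\operatorname{tr}f(L)$. By interlacing, one edge changes it by at most $2/N$, so its standard deviation is at most $2\sqrt v/N$. Table 1 collects the bounds.

| Quantity | Edge model | Worst-case standard deviation |
|---|---|---|
| One distance | equal probabilities | of order $1$ |
| Mean distance | $v\le N$ | $O(N^{-1/2})$ |
| Score | $v\le N$ | of order $N^{-1/6}\log^{1/3}N$ |
| Score | arbitrary | $O(N^{-1/9}\log^{2/3}N)$ |

Table 1: Fluctuations of FGSD under independent edges.

**Variant for Two-Valued Weights:** Give the edges of $G$ weight $\beta$ and the non-edges weight $\alpha$, where $0<\alpha<\beta$. On $\mathbf 1^\perp$ the new Laplacian is $\alpha NI+(\beta-\alpha)L$. For $x\ne y$, its $f$-spectral distances differ by a constant from those of $G$ with the filter $f(\alpha N+(\beta-\alpha)\lambda)-f(\alpha N)$. Hence the single-distance example and all three theorems carry over to these weights.

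## 4 Proof of Theorem 1

For a symmetric matrix $A$, put $\operatorname{sc}(A)=N^{-2}\sum_{x,y}\varphi((e_x-e_y)^TA(e_x-e_y))$. Since $\sum_{x,y}(e_x-e_y)(e_x-e_y)^T\preceq2NI$, we have
$$|\operatorname{sc}(A)-\operatorname{sc}(A')|\le\tfrac2N\|A-A'\|_1.\tag{1}$$
We will replace each step of the filter by a function
$$g_{\theta,\eta}(\lambda)=\frac12+\frac1\pi\arctan\frac{\lambda-\theta}{\eta}=\frac12+\frac1\pi\int_\eta^\infty\operatorname{Re}\frac1{\lambda-\theta-iy}\,dy.\tag{2}$$
It differs from $\mathbf 1_{\lambda>\theta}$ by at most $\min\{1,\eta/|\lambda-\theta|\}$.

**Lemma 1 (Smoothing)**

*(a) If $A,A'$ are real symmetric, $\|A-A'\|\le N$ and $0<\eta\le N$, then*
$$\|g_{\theta,\eta}(A)-g_{\theta,\eta}(A')\|_1\le\tfrac1\pi\big(2\log(N/\eta)+1\big)\operatorname{rank}(A-A').$$

*(b) Let $\mathcal A$ be the finite set of symmetric integer $N\times N$ matrices with spectrum in $[0,N]$. Let $\ell\ge1$ and $\eta=Ne^{-2\ell}/4$. For every $\theta$ there is a $\theta'$ such that*
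$$\|P_\theta(A)-g_{\theta',\eta}(A)\|_1\le3N\sqrt{\log N/\ell}\qquad\text{for all }A\in\mathcal A.$$

**Proof:** (a) The difference of the resolvents at $\theta+iy$ has rank at most $\operatorname{rank}(A-A')$ and norm at most $\min\{2/y,N/y^2\}$. Now integrate as in Eq. 2.

(b) Let $\mathcal I$ be the closed interval of length $Ne^{-\ell}$ centred at $\theta$. List the $2N$ eigenvalues of any two members of $\mathcal A$, with multiplicity. The product of the differences over all ordered pairs of unequal entries is a nonzero algebraic integer fixed by every Galois automorphism. Its modulus is therefore at least $1$. Each factor has modulus at most $N$, so at most $4N^2\log N/\ell$ of these pairs have both entries in $\mathcal I$.

Choose $\lambda^*\in\mathcal I$ and $A^*\in\mathcal A$ to maximise the multiplicity $r^*\ge0$ of $\lambda^*$ as an eigenvalue of $A^*$. Suppose $A\in\mathcal A$ has $r$ eigenvalues in $\mathcal I\setminus\{\lambda^*\}$. Each of them differs from at least $r-r^*$ of the others, and from the $r^*$ copies of $\lambda^*$ in $A^*$. Hence $r^2\le4N^2\log N/\ell$.

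Take $\theta'=\theta-|\mathcal I|/4$ if $\lambda^*>\theta$, and $\theta'=\theta+|\mathcal I|/4$ otherwise. Every eigenvalue of $A$ other than those $r$ is at distance at least $|\mathcal I|/4$ from $\theta'$, and exceeds $\theta'$ exactly when it exceeds $\theta$. The total error is at most $r+Ne^{-\ell}\le 3N\sqrt{\log N/\ell}$. ∎

On the finitely many eigenvalues of members of $\mathcal A$, a filter equals $\sum_i a_i\mathbf 1_{\lambda>\theta_i}$ with $\sum_i|a_i|\le1$. Put $f_\ell=\sum_ia_ig_{\theta_i',\eta}$. For all $A,A'\in\mathcal A$, Lemma 1 gives
$$\|f(A)-f_\ell(A)\|_1\le3N\sqrt{\log N/\ell},\qquad\|f_\ell(A)-f_\ell(A')\|_1\le3\ell\operatorname{rank}(A-A').\tag{3}$$

**Lemma 2 (Freedman's Inequality [14])** *Suppose a martingale has increments of modulus at most $1$, whose conditional variances sum to at most $v$. Then its final and initial values differ by at least $\tau$ with probability at most $2\exp(-\tau^2/(2v+2\tau/3))$.*

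The Laplacian of a simple graph belongs to $\mathcal A$. Let $X_\ell=\operatorname{sc}(f_\ell(L))$. By Eqs. 1 and 3, $|X-X_\ell|\le6\sqrt{\log N/\ell}$, and one edge changes $X_\ell$ by at most $6\ell/N$. Apply Lemma 2 to the edge-exposure martingale of $NX_\ell/(6\ell)$, with $\tau=2(\sqrt{vu}+u)$. With probability at least $1-\delta$,
$$|X-\mathbb EX|\le12\sqrt{\log N/\ell}+6\ell\tau/N.$$
Taking $\ell=(N^2\log N/\tau^2)^{1/3}$ gives the first claim. If this value is below $1$, the claim follows instead from $|X-\mathbb EX|\le4$.

For the second claim, $\tau\le4\sqrt{Nu}$ when $v,u\le N$, and the bound $4$ covers the case $\varepsilon(N,\delta)=1$. ∎

## 5 Proof of Theorem 2

We build a chain of $k+1$ identical resonators with a common eigenvalue $\theta$. The spectral projection along the chain follows one of two opposite patterns, selected by an input at one end. A counter feeds $2t$ such chains, and detects whether the number of random edges is somewhat above or somewhat below its mean. A fluctuation of order $t$ in this number then changes order $tk$ diagonal entries of the projection. The counter is only approximate, so the chain must carry its input without amplifying errors.

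**Notations:** Let $K$ be a sufficiently large absolute integer, and let $N$ be large in terms of $K$. Constants in $O(\cdot)$ do not depend on $K$, and $a\approx b$ means $a/b=1+O(1/K)$. Put $m=\lfloor N/100\rfloor$ and $h=\lfloor N^{1/3}\rfloor$. Let $t$ be an integer, chosen at the end, with
$$\sqrt m\le t\le\frac{N}{480K^6\log N}.\tag{4}$$
Set
$$s=\Big\lfloor\Big(\frac N{480\,t\log N}\Big)^{1/3}\Big\rfloor,\qquad k=\Big\lfloor\frac{s^2\log h}{\log K}\Big\rfloor,\qquad\Lambda=h^s.$$
Then $K^2\le s\le N^{1/6}$, $k\ge K$ and $\Lambda\ge N^{10}$. For some $c_K>0$ depending only on $K$,
$$tk\ge c_K(tN^2\log N)^{1/3}.\tag{5}$$

Until Step VI we work with graphs carrying integer *potentials*, and with the matrix $H=\operatorname{diag}(\text{potentials})-\text{adjacency}$. To *eliminate* vertices at energy $x$ is to take the corresponding Schur complement of $H-xI$. We write $h^{[q]}$ for $q$ consecutive entries equal to $h$.

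**Lemma 3 (Paths)** *Let $A$ be tridiagonal, with off-diagonal entries $-1$ and real diagonal entries $b_1,\dots,b_n$, where $|b_j|\ge K/2$. Put $\rho_{n+1}=0$ and $\rho_j=1/(b_j-\rho_{j+1})$. Then*
$$|\rho_j|\le\frac3K,\quad\|A^{-1}\|=O(1/K),\quad A^{-1}_{1p}=\rho_1\cdots\rho_p,\quad A^{-1}_{pp}=\frac1{b_p+O(1/K)}.$$
*For two such sequences,*
$$\rho_j-\rho_j'=\rho_j\rho_j'\,(b_j'-b_j+\rho_{j+1}-\rho'_{j+1}).\tag{6}$$

**Proof:** The first two bounds follow from induction and diagonal dominance. The entries of $A^{-1}$ follow by eliminating vertices from the ends of the path. Eq. 6 follows by subtracting reciprocals. ∎

Write $\rho(b_1,\dots,b_n)=\rho_1$. This changes sign when all the $b_j$ do. Since $s/h\to0$, iterating Eq. 6 gives
$$\rho(h^{[q]},b)-\rho(h^{[q]})\approx h^{-2q}/b\qquad(q\le5s,\ |b|\ge K).\tag{7}$$

**Step I: The resonator.** A *comb* is a path of $s$ spine vertices, each with one pendant tooth. All its potentials are zero. A *resonator* has a centre of potential zero and, for each $i\in\{2,3,4,5\}$, two arms:

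- an outgoing arm, which is a path with potentials $h^{[is]}$ continued by the spine of a comb;
- an incoming arm, which is a path with potentials $((-h)^{[is]},-K)$ continued by the spine of a comb.

The first vertex of each arm is joined to the centre.

At energy $0<x\le1/K$, eliminating the teeth gives each spine vertex the diagonal entry $1/x-x$. Lemma 3 now applies to the arms. Eliminating them leaves the centre with the entry $\chi(x)=-x-\sum_{\text{arms}}\rho_1$.

Compare each arm with the same arm at energy $0$ with its comb removed. At the first spine vertex, $|\rho_j|\le2x$, so Eq. 6 shows that $\rho_1$ changes by $O(x/K^2)$. Thus $\chi(x)=\chi_0-x(1+O(K^{-2}))$, where, by Eq. 7,
$$\chi_0=\sum_{i=2}^5\big(\rho(h^{[is]},K)-\rho(h^{[is]})\big)\approx\Lambda^{-4}/K.$$
By continuity, we can fix $\theta$ with
$$\chi(\theta)=0,\qquad\theta\approx\Lambda^{-4}/K.$$
All further eliminations take place at energy $\theta$.

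Call the $a$-th spine vertex of an arm of index $i$ its *port* $(i,a)$. Its *amplitude* is the entry $A^{-1}_{1p}$, where $A$ is the matrix of the arm after the teeth are eliminated and $p$ is the position of the port. By Lemma 3, the outgoing and incoming amplitudes satisfy
$$\mu_{i,a}\approx\Lambda^{-i}\theta^a,\qquad|\nu_{i,a}|\approx\mu_{i,a}/K.\tag{8}$$
Indeed, the factors from the potentials $\pm h$ and from the spine contribute a total relative error of only $O(s/h+s\theta)$.

Order the ports first by $a$ and then by $i$. The numbers $\mu_{i,a}^2$ decrease, consecutive ratios are at most $K^3\Lambda^2$, and the last is at most $h^{-4s^2}\mu_{2,1}^2$. Put $\omega=\Lambda\mu_{2,1}^2$. Since $K^k\le h^{s^2}$, we obtain
$$K^{-3k}\omega\le|w|\le\omega\quad\Longrightarrow\quad\Lambda\le|w|/\mu_{i,a}^2\le K^3\Lambda^3\ \text{ for some port }(i,a).\tag{9}$$

**Step II: Couplers.** Let $\Gamma$ be real with $\Lambda\le|\Gamma|\le K^3\Lambda^3$. Choose $q$ with $K\le|\Gamma|h^{-2q}<Kh^2$, and let $b$ be an integer nearest to $\Gamma h^{-2q}$. Then $1\le q\le2s$ and $h^{2q}b\approx\Gamma$.

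A *coupler of gain $\Gamma$* is a vertex of potential zero with two pendant paths, whose potentials are $(h^{[q]},b)$ and $(-h)^{[q]}$. We will join this vertex to one or two ports, and no arm will meet more than one coupler.

Eliminate the teeth, the arms and the two pendant paths. By Eqs. 6 and 7, the pendant paths contribute $-(1+O(1/K))/\Gamma+O(\theta)$ to the diagonal entry of the coupler vertex. Each port contributes $-A^{-1}_{pp}=O(\theta)$. Since $\theta|\Gamma|=O(K^2/\Lambda)$, the resulting entry is
$$\kappa\approx-1/\Gamma.\tag{10}$$

Suppose the coupler joins the outgoing port $(i,a)$ of resonator $j$ to the incoming port $(i,a)$ of resonator $j+1$. Its entries towards the two centres are then $-\mu_{i,a}$ and $-\nu_{i,a}$. Eliminating it adds to the matrix on the centres exactly
$$w_j(e_j+\gamma_je_{j+1})(e_j+\gamma_je_{j+1})^T,\qquad w_j=-\frac{\mu_{i,a}^2}\kappa,\quad\gamma_j=\frac{\nu_{i,a}}{\mu_{i,a}}.$$
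By Eqs. 8–10, $|\gamma_j|\approx1/K$, and we can arrange $w_j\approx w$ for any prescribed $w$ with $K^{-3k}\omega\le|w|\le\omega$.

**Step III: The chain.** Join $k+1$ resonators by $k$ couplers, chosen in order as follows. Put $Y_j^*=0$ for odd $j$ and $Y_j^*=-2$ for even $j$. Start with $E_1=\omega$ and $Y_1=0$. Choose the $j$-th coupler so that
$$w_j\approx\frac{E_j}{Y^*_{j+1}-Y_j},\qquad\text{and put}\qquad Y_{j+1}=Y_j+\frac{E_j}{w_j},\quad E_{j+1}=\gamma_j^2E_j.$$
Each choice corrects the previous error, because $|Y_{j+1}-Y_{j+1}^*|=O(1/K)\,|Y^*_{j+1}-Y_j|$. By induction, $1\le|Y^*_{j+1}-Y_j|\le3$ and
$$Y_j=Y_j^*+O(1/K)\quad\text{uniformly in }j.\tag{11}$$
Also $K^{-3(j-1)}\omega\le E_j\le\omega$, so every requested value lies in the range allowed by Step II.

Finally, attach an *input coupler* to the incoming port $(2,1)$ of the first resonator. Give it gain $\Gamma_0=\omega/\nu_{2,1}^2\approx K^2\Lambda$, and let $\kappa_0\approx-1/\Gamma_0$ be its entry in Eq. 10. The chain has at most $(k+1)(48s+7)\le60ks$ vertices.

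Suppose a number $\tau\le0$ is added to the diagonal entry of the input vertex. Since $\chi(\theta)=0$, eliminating everything except the centres leaves
$$M_\tau=\frac{\omega}{y_1}e_1e_1^T+\sum_{j=1}^kw_j(e_j+\gamma_je_{j+1})(e_j+\gamma_je_{j+1})^T,\qquad y_1=-\Gamma_0(\kappa_0+\tau).$$
Call $\tau$ *small* if $|\tau|\le N^3\theta$, and *large* if $|\tau|\ge N^{-7}$.

**Lemma 4 (Two Patterns)** *If $\tau\le 0$ is small or large, then $M_\tau=U\operatorname{diag}(d_1,\dots,d_{k+1})U^T$ with $\|U-I\|=O(1/K)$. For every $j\le k$, we have $d_j\approx-w_j$ if $\tau$ is small, and $d_j\approx w_j$ if $\tau$ is large.*

**Proof:** Put $y_j=y_1+Y_j$ and use Eq. 11.

*Case I: $\tau$ is small.* Then $y_1\approx1$, so $y_j\approx(-1)^{j-1}$ and $y_{j+1}/y_j\approx-1$.

*Case II: $\tau$ is large.* Then $y_1\ge K$, so $y_{j+1}/y_j\approx1$.

In both cases, perform Gaussian elimination in the order $1,2,\dots,k$. We claim that the terms preceding $w_j$ leave $E_j/y_j$ at position $(j,j)$. This holds for $j=1$. If it holds for $j$, the pivot is
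$$d_j=w_j+E_j/y_j=w_jy_{j+1}/y_j,$$
and position $(j+1,j+1)$ receives $\gamma_j^2w_j-\gamma_j^2w_j^2/d_j=E_{j+1}/y_{j+1}$. This proves the claim. The matrix $U$ is unit lower bidiagonal, with subdiagonal entries $\gamma_jy_j/y_{j+1}=O(1/K)$. ∎

**Step IV: The counter.** Take $m$ *row vertices* and $2m$ *switches*, joined according to an $m\times2m$ zero-one matrix $B$ chosen below. Take $2t$ copies of the chain. For $i\le t$, join row vertex $i$ to the input vertices of copies $2i-1$ and $2i$.

Row vertices have potential $0$. Given a set $F$ of switches, give those in $F$ potential $0$ and the others potential $-1$. Call the resulting matrix $H_F$. Its order is at most $120tks+3m\le N/2$.

Let $B_F$ consist of the columns of $B$ indexed by $F$. Eliminating the switches leaves on the row vertices the matrix
$$Z_F=-\theta I+\theta^{-1}B_FB_F^T+(1+\theta)^{-1}B_{F^c}B_{F^c}^T.$$
When $Z_F\succ0$, eliminating the row vertices adds a matrix $T_F\preceq0$ on the $2t$ inputs. It vanishes on vectors that are antisymmetric in each pair of copies. On the symmetric vectors, it is orthogonally equivalent to $-2$ times the leading $t\times t$ block of $Z_F^{-1}$.

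Let $\mathcal F$ be the family of sets $F$ with $m+2t\le|F|\le m+3t$. The containment graph between the sets of sizes $m+j$ and $m-j$ is regular and bipartite, so it has a perfect matching. We can therefore fix an injection $F\mapsto F^-$ on $\mathcal F$ with
$$F^-\subset F,\qquad|F^-|\le m-2t,\qquad|F\setminus F^-|\le6t.$$

**Lemma 5 (Counting)** *There is a matrix $B$ such that at least half of the sets $F\in\mathcal F$ have the following properties:*

1. *$Z_F\succeq N^{-3}I$ and $Z_{F^-}\succeq N^{-3}I$;*
2. *all eigenvalues of $T_F$ are small;*
3. *all eigenvalues of $T_{F^-}$ on the symmetric vectors are large.*

**Proof:** First consider a uniformly random zero-one matrix with $r\le N/2$ rows and at least $r+t$ columns. We show that its $r$-th singular value is at least $1/N$, except with probability at most $r2^{-t}$.

Fix all rows but one, and choose a maximal minor of largest modulus in a basis matrix of their span. By Cramer's rule, the span is described by expressing at least $t$ coordinates as linear combinations of the remaining at most $r-1$ coordinates, with coefficients in $[-1,1]$. The last row satisfies all these equations with error less than $1/2$ with probability at most $2^{-t}$. Otherwise its distance from the span is at least $1/(2\sqrt r)$. If this distance bound holds for every row, then each combination of the rows with a unit coefficient vector has norm at least $1/(2r)\ge1/N$.

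Now choose $B$ uniformly at random. Apply this fact to $B_F$, and to the transpose of the last $m-t$ rows of $B_{F^-}$. Since $2m2^{-t}<1/2$, some $B$ satisfies both singular value bounds for at least half of $\mathcal F$. Fix such a $B$ and such an $F$.

Both $Z_F$ and $Z_{F^-}$ dominate $\frac12BB^T-\theta I\succeq N^{-3}I$, which is property 1. Moreover $Z_F\succeq(\theta^{-1}N^{-2}-\theta)I$, so $\|T_F\|\le4N^2\theta$. This gives property 2.

By the second singular value bound, every unit vector $a\in\mathbb R^t$ extends to a vector $z=(a,a')\in\mathbb R^m$ with $B_{F^-}^Tz=0$ and $\|z\|\le2N^2$. Then $z^TZ_{F^-}z\le4N^6$. By the Cauchy–Schwarz inequality,
$$1=\langle(a,0),z\rangle^2\le4N^6\,(a,0)^TZ_{F^-}^{-1}(a,0).$$
This gives property 3. ∎

Call these sets $F$ *good*.

**Step V: The spectral projections.** For an orthogonal projection $P$, put $\Psi(P)=\sum_xP_{xx}(1-P_{xx})$. This is 1-Lipschitz in the $\ell_1$ norm of the diagonal.

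**Lemma 6 (Change of the Diagonal)** *For every good $F$,*
$$\Psi(P_\theta(H_{F^-}))-\Psi(P_\theta(H_F))=tk/2+O(tk/K).$$

**Proof:** Let $H$ be either matrix and $P=P_\theta(H)$. Let $D$ be the principal block of $H-\theta I$ on the non-centres. We eliminated this block in three rounds:

1. teeth and switches, where the pivot block has inverse of norm at most $1/\theta$;
2. paths and row vertices, where this norm is at most $N^3$;
3. coupler vertices, where it is $O(K^3\Lambda^3)$.

The last bound uses $\kappa_0<0$ and $T_F,T_{F^-}\preceq0$. The block inversion formula now gives $\|D^{-1}\|\le\Lambda^{C_1}$ for an absolute constant $C_1$.

For a vector $y$ on the centres, let $\mathcal Ey$ be the vector on the non-centres for which $(H-\theta I)(y,\mathcal Ey)$ vanishes off the centres. We claim that
$$\|\mathcal E\|=O(1/K).\tag{12}$$
Take $\|y\|=1$ and substitute backwards.

- All amplitudes are $O(\Lambda^{-6})$, so the values on the coupler vertices have norm $O(K^3\Lambda^{-3})$. On the inputs, the norm is $O(\Gamma_0|\nu_{2,1}|)=O(\Lambda^{-5})$.
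- Each path meets at most one centre and one coupler vertex, and each of these meets at most eight paths. By Lemma 3, the values on the paths have norm $O(1/K)$.
- The equation at a spine vertex expresses the value on its tooth through at most four path and coupler values, with coefficients of modulus at most $1$. So the values on the teeth also have norm $O(1/K)$.
- The values on the counter have norm $O(\theta^{-1}N^4\Lambda^{-5})=O(KN^4/\Lambda)$.

This proves Eq. 12.

*Case I: Centres.* Let $T$ be the matrix $T_F$ or $T_{F^-}$ that belongs to $H$. In an orthonormal eigenbasis of $T$, the Schur complement on all centres is the direct sum of the matrices $M_\tau$. Fix a basis vector $a$ and an index $j\le k$, and take $U$ and $d_j$ from Lemma 4. Put $y=U^{-T}e_j\otimes a$ and $\xi=(y,\mathcal Ey)$. Then
$$(H-\theta I)\xi=d_j\,(Ue_j\otimes a,0).$$
Both $\xi$ and $(Ue_j\otimes a,0)$ lie within $O(1/K)$ of the unit vector $\hat e=(e_j\otimes a,0)$. Hence $\|(H-(\theta+d_j)I)\xi\|=O(|d_j|/K)$. Every eigenvalue equal to $\theta$, or on the opposite side of $\theta$ from $\theta+d_j$, is at distance at least $|d_j|$ from $\theta+d_j$. Therefore
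$$\|P\hat e-\mathbf 1_{d_j>0}\,\hat e\|=O(1/K).$$

The $2tk$ vectors $\hat e$ form an orthonormal basis on the centres of index at most $k$. Define $P^*$ there by $P^*\hat e=\mathbf 1_{d_j>0}\hat e$. Summing squares and applying Cauchy–Schwarz gives $\sum_x|P_{xx}-P^*_{xx}|=O(tk/K)$ over these centres.

For $H_F$, every $\tau$ is small, so each $P^*_{xx}$ is $0$ or $1$. For $H_{F^-}$, at each index $j$ the matrix $P^*$ projects onto either the symmetric or the antisymmetric vectors, so each $P^*_{xx}$ is $1/2$. These centres therefore contribute $tk/2+O(tk/K)$ to the difference. The last $2t$ centres contribute $O(t)=O(tk/K)$.

*Case II: Non-centres.* Put $\eta_0=\Lambda^{-C_1}/K$. Let $(y,z)$ be an eigenvector of $H$, split into its centre and non-centre parts, whose eigenvalue satisfies $|\lambda-\theta|\le\eta_0$. Then $z=\mathcal Ey+(\lambda-\theta)D^{-1}z$, so $\|z\|=O(1/K)\|y\|$. There are $2t(k+1)$ centres, so an orthonormal family of such eigenvectors has total squared mass $O(tk/K^2)$ on the non-centres.

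At all other eigenvalues, $g=g_{\theta,\eta_0/N}$ is within $1/N$ of the step function. Consequently,
$$\sum_{x\text{ non-centre}}|P_{xx}-g(H)_{xx}|\le O(tk/K^2)+1.$$
Since $H_F-H_{F^-}$ has rank at most $6t$, Lemma 1(a) gives
$$\|g(H_F)-g(H_{F^-})\|_1=O(ts\log h)=O(tk\log K/s)=O(tk/K).$$
So the non-centres contribute $O(tk/K)$. ∎

**Step VI: Passing to a simple graph.** Put $n_0=\lfloor N/8\rfloor$. For each vertex $x$ of $H_\emptyset$, define
$$r_x=n_0+\operatorname{potential}(x)-\deg(x)-1.$$
Degrees are at most $2m+2$ and potentials have modulus at most $Kh^2$, so $0\le r_x\le N/7$. Enlarge the underlying graph as follows.

1. Add a group of $2^j$ vertices for each $j\ge0$ with $2^j\le N/7$. Join $x$ to the whole of group $j$ when the $j$-th binary digit of $r_x$ is $1$.
2. Add a vertex $o$, joined to the switches in $F$.
3. Add isolated vertices until there are $N-1$ vertices, and then one vertex joined to all the others.

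The result is a connected simple graph $G_F$. For uniformly random $F$, its only random edges are the $2m$ edges from $o$ to the switches. They are independent, each with probability $1/2$, so $v\le N$.

The principal block of the Laplacian $L_F$ on the original vertices is $n_0I+H_F$. The off-diagonal block has $O(\log N)$ distinct columns. The remaining block depends on $F$ only through its $(o,o)$ entry; let $L^0$ be its value for $F=\emptyset$. Thus $L_F$ and $(n_0I+H_F)\oplus L^0$ both lie in $\mathcal A$, and their difference has rank $O(\log N)$.

Take $f=\mathbf 1_{(n_0+\theta,\infty)}$ and $Q_F=f(L_F)$. Eq. 3 with $\ell=N^{2/3}$ gives
$$\|Q_F-P_\theta(H_F)\oplus f(L^0)\|_1=O(N^{2/3}\log N).$$
This is $o(tk)$ by Eqs. 4 and 5. By Lemma 6, every good $F$ satisfies
$$\Psi(Q_{F^-})-\Psi(Q_F)\ge tk/3.$$

For any orthogonal projection $Q$ with $Q\mathbf 1=0$, expanding the square gives
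$$\sum_{x,y}(Q_{xx}+Q_{yy}-2Q_{xy})^2=2N\big(\operatorname{tr}Q-\Psi(Q)\big)+2(\operatorname{tr}Q)^2+4\operatorname{tr}Q.$$
By interlacing, $|\operatorname{tr}Q_F-\operatorname{tr}Q_{F^-}|\le6t$. Hence, for good $F$,
$$X(G_F)-X(G_{F^-})\ge\frac{2Ntk/3-O(Nt)}{4N^2}>\frac{tk}{8N}.\tag{13}$$

Fix $a\in\mathbb R$. The pairs $\{F,F^-\}$ are disjoint, and each good pair has a member whose score is at least $tk/(16N)$ from $a$. Stirling's formula gives $\mathbb P(|F|=m+j)\ge cm^{-1/2}e^{-Cj^2/m}$ for $0\le j\le m/2$. Since $t\ge\sqrt m$,
$$\mathbb P\Big(|X-a|\ge\frac{tk}{16N}\Big)\ge\frac12\,\mathbb P(F\in\mathcal F)\ge c_2e^{-C_2t^2/m}$$
for absolute constants $c_2,C_2>0$. Choose
$$t=\Big\lfloor\min\Big\{\sqrt{\frac{m\log(1/\delta)}{2C_2}},\ \frac N{480K^6\log N}\Big\}\Big\rfloor.$$
If $\delta_0$ is small and $N_0$ is large, then Eq. 4 holds and the probability is at least $c_2\sqrt\delta>\delta$. By Eq. 5, $tk/(16N)\ge c\,\varepsilon(N,\delta)$.

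For the analytic version, choose $\theta'>n_0+\theta$ so that no $L_F$ has an eigenvalue in $(n_0+\theta,\theta']$. As $\eta\to0$, the filter $g_{\theta',\eta}-g_{\theta',\eta}(0)$ converges to $f$ at all the eigenvalues involved. There are finitely many graphs, so Eq. 13 persists for small $\eta$. ∎

## 6 Proof of Theorem 3

The usual vertex-exposure argument does not apply to the Laplacian. Resampling the edges at one vertex can change every degree, and so can be a perturbation of rank $N-1$. Instead, we use the randomness of the degrees to show that most edges have little influence. We may assume that $N$ is large.

For a vertex set $R$, let $A$ be $L$ with the rows and columns in $R$ replaced by zero. Then $A\in\mathcal A$ and $\operatorname{rank}(L-A)\le2|R|$. Put $Y_R=\operatorname{sc}(f_\ell(A))$. By Eqs. 1 and 3,
$$|X-Y_R|\le6\sqrt{\log N/\ell}+12\ell|R|/N.\tag{14}$$
Write $\partial_eY_R=Y_R(G\cup e)-Y_R(G\setminus e)$.

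**Lemma 7 (Influence of an Edge)** *Let $\sigma_x^2=\sum_{r\in R\setminus\{x\}}v_{xr}$. For all edge probabilities and every pair $e$,*
$$\mathbb E|\partial_eY_R|\le\frac{C\ell\log N}N\sum_{x\in e}(1+\sigma_x^2)^{-1/2}.$$

**Proof:** Flipping $e=\{x,y\}$ changes $A$ by $\pm bb^T$, where $b$ is $e_x-e_y$ with its coordinates in $R$ set to zero. We may assume $b\ne0$. For $\operatorname{Im}z>0$, put $\mathcal G=(A-zI)^{-1}$ and $\zeta=b^T\mathcal Gb$. By the Sherman–Morrison formula, the change in $\mathcal G$ has trace norm
$$\frac{\|\mathcal Gb\|^2}{|1\pm\zeta|}=\frac{\operatorname{Im}\zeta}{|1\pm\zeta|\operatorname{Im}z}\le\frac{\min\{1,2|\zeta|\}}{\operatorname{Im}z}.\tag{15}$$

For $x\notin R$, let $n_x$ be the number of neighbours of $x$ in $R$. The edges it counts affect only the entry $A_{xx}$. Its characteristic function at $\vartheta$ has modulus at most $e^{-\sigma_x^2(1-\cos\vartheta)}$, so Fourier inversion gives $\max_j\mathbb P(n_x=j)\le C(1+\sigma_x^2)^{-1/2}$. Summing over $0\le j\le N$, we obtain
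$$\mathbb E\min\{1,|n_x+a|^{-1}\}\le C(1+\sigma_x^2)^{-1/2}\log N\qquad\text{for every }a\in\mathbb C.\tag{16}$$
Condition on all edges except those joining $e\setminus R$ to $R$.

*Case I: Only $x$ lies outside $R$.* Then $\zeta=1/(n_x+a)$ for a constant $a$, and Eq. 16 applies directly.

*Case II: Both endpoints lie outside $R$.* The block of $\mathcal G$ on $\{x,y\}$ is the inverse of $\left(\begin{smallmatrix}a_x&w\\w&a_y\end{smallmatrix}\right)$, where $a_x-n_x$, $a_y-n_y$ and $w$ are constants. The numbers $a_x,a_y$ have nonzero imaginary parts, and
$$\mathcal G_{xx}=\frac1{a_x-w^2/a_y},\qquad\mathcal G_{yy}=\frac1{a_y-w^2/a_x},\qquad\mathcal G_{xy}=\frac{-w}{a_xa_y-w^2}.$$
If $|w|\le2\max\{|a_x|,|a_y|\}$, then $|\mathcal G_{xy}|\le2\max\{|\mathcal G_{xx}|,|\mathcal G_{yy}|\}$. Otherwise $|\mathcal G_{xy}|\le4/(3|w|)\le1/|a_x|$. Thus
$$|\zeta|\le C\big(|\mathcal G_{xx}|+|\mathcal G_{yy}|+1/|a_x|\big).$$
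Since $n_x$ and $n_y$ are independent, Eq. 16 applies to each of the three terms.

In both cases, $\mathbb E\min\{1,2|\zeta|\}\le C\log N\sum_{x\in e}(1+\sigma_x^2)^{-1/2}$. Insert this into Eq. 15 and integrate as in Eq. 2. The range $\eta\le\operatorname{Im}z\le N$ contributes a factor $\log(N/\eta)=O(\ell)$. For $\operatorname{Im}z>N$, the change in $\mathcal G$ has trace norm at most $2/(\operatorname{Im}z)^2$, and its integral $2/N$ is absorbed in the bound. Eq. 1 now proves the lemma. ∎

Let $G^r$ be obtained from $G$ by resampling each pair independently with probability $r$. Then
$$\operatorname{Var}Y_R=\int_0^1\sum_ev_e\,\mathbb E\big[\partial_eY_R(G)\,\partial_eY_R(G^r)\big]\,dr.\tag{17}$$
To check this, expand $Y_R$ in the orthonormal product basis. A squared coefficient of degree $j\ge1$ appears on the right with weight $\int_0^1j(1-r)^{j-1}dr=1$.

Condition on the set $\mathcal U$ of resampled pairs and on the states of all other pairs. The graphs $G$ and $G^r$ are then independent, and each has independent edges. By Lemma 7, the expectation in Eq. 17 is at most
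$$\Big(\frac{C\ell\log N}N\Big)^2\sum_{x\in e}\mathbb E\frac1{1+W_x},\qquad W_x=\sum_{y\in R,\ xy\in\mathcal U}v_{xy}.$$

Now choose $R$ at random, including each vertex independently with probability $q$. Then $W_x$ is a sum of independent $[0,1]$-valued variables, with mean $\mu=rqv_x$, where $v_x=\sum_{y\ne x}v_{xy}$. By convexity, $\mathbb Ee^{-uW_x}\le\exp(-\mu(1-e^{-u}))$ for $u\ge0$. Therefore
$$\mathbb E\frac1{1+W_x}=\int_0^\infty e^{-u}\,\mathbb Ee^{-uW_x}\,du\le\frac2{1+\mu}.$$
Substituting into Eq. 17 gives
$$\mathbb E_R\operatorname{Var}Y_R\le\Big(\frac{C\ell\log N}N\Big)^2\sum_x\frac{2\log(1+qv_x)}q\le\frac{C\ell^2\log^3N}{qN}.$$
Combining this with Eq. 14 and averaging over $R$, we obtain
$$\sqrt{\operatorname{Var}X}\le C\Big(\sqrt{\frac{\log N}\ell}+\ell q+\frac{\ell\log^{3/2}N}{\sqrt{qN}}\Big).$$
Taking $q=N^{-1/3}\log N$ and $\ell=N^{2/9}\log^{-1/3}N$ proves Theorem 3. ∎

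## 7 Conclusion

On unweighted graphs with independent edges, Lipschitz statistics of the FGSD histogram concentrate for every filter of total variation at most one. In the worst case they do so much more slowly than $N^{-1/2}$. When the edge variances sum to at most $N$, the optimal deviation at high confidence has order $\varepsilon(N,\delta)$.

Two questions remain open. For unrestricted edge probabilities, we have only placed the optimal exponent between $1/9$ and $1/6$. Our lower bound for scores also uses unequal probabilities, and identically distributed edges may allow a faster rate.

## References

[1] S. Verma and Z.-L. Zhang. Hunt for the unique, stable, sparse and fast feature learning on graphs. *NIPS*, 2017, with supplementary material.

[2] A. Guntuboyina and H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14, 2009.

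[3] C. Bordenave, P. Caputo and D. Chafaï. Spectrum of non-Hermitian heavy tailed random matrices. *Comm. Math. Phys.* 307, 2011.

[4] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

[5] J. Huang and B. Landon. Spectral statistics of sparse Erdős–Rényi graph Laplacians. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

[6] V. Kostrykin and K. A. Makarov. On Krein's example. arXiv:math/0606249.

[7] A. Thom. Integer operators in finite von Neumann algebras. arXiv:0711.2190.

[8] M. Abért, A. Thom and B. Virág. Benjamini–Schramm convergence and pointwise convergence of the spectral measure. Preprint.

[9] M. Mignotte. Some useful bounds. In *Computer Algebra*, Springer, 1982.

[10] A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032.

[11] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* 47, 1988.

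[12] M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157, 1993.

[13] S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.

[14] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
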